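# A Note on Error Compounding When Model Roll-outs Stay Covered by the Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deterministic model trained with the $L_2$ loss can predict the wrong return despite a tiny one-step error $\epsilon$, and this is often blamed on roll-outs that leave the data. This note asks what happens when they do not, that is, when the occupancy of the *learned* model is at most $C$ times the data distribution. For uniformly chaotic dynamics, the error in the per-step return is then $O(1/\sqrt{\log(1/\epsilon)})$ at every horizon, and this rate is tight. For expanding circle maps and area-preserving Anosov maps of the 2-torus we also find the exact constant, which depends on coverage only through the ratio of learned to true coverage. In planning, the same error appears even in models that are arbitrarily smooth.

## 1 Background

Jiang (2024) points out that the usual theory of model-based RL misses deterministic models fitted with an $L_2$ loss, since a small $L_2$ error does not imply a small total-variation error. That note draws attention to two properties of the learned model $M$:

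- **Smoothness.** The $L_2$ loss is justified if $V_M^\pi$ is Lipschitz. For $L$-Lipschitz dynamics this is guaranteed when $\gamma L<1$ (Asadi et al., 2018). If trajectories separate at an exponential rate $\lambda$, one can only expect the Hölder exponent $\log(1/\gamma)/\lambda$ (Wang et al., 2023). The resulting bound is vacuous for horizons well beyond $\log(1/\epsilon)$.
- **Coverage.** One can require the data to cover the learned occupancy $d_M^\pi$. Jiang notes that this excludes his counterexample for the reward prediction loss. It is also a strong way to forbid the "illegal" states associated with error compounding (Talvitie, 2017).

We ask whether the second property can replace the first: *does the $L_2$ error of a model compound if its roll-outs stay covered?*

Coverage does remove the dependence on the horizon, but the rate is very slow. For an expanding circle map and a long horizon, the worst-case error in the per-step return is
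$$(1+o(1))\;\sigma\,\psi(C/C^\star)\sqrt{\frac{\lambda}{\log(1/\epsilon)}}.$$
Here $\sigma^2$ is the asymptotic variance of the rewards, $\lambda$ is the Lyapunov exponent, $C$ and $C^\star$ are the learned and true coverage, and $\psi(K)$ is the mean of the top $1/K$ fraction of a standard Gaussian. Guaranteeing accuracy $\delta$ thus takes a loss of $\exp(-\Theta(1/\delta^2))$.

The closest work we know is Park et al. (2024). They show experimentally that a small $L_2$ loss does not ensure correct long-run statistics, and prove a guarantee that assumes $C^1$ accuracy and typical shadowing orbits. That tiny perturbations can steer a chaotic system onto periodic orbits is due to Ott et al. (1990). Neither work constrains coverage. Our upper bounds borrow the idea of averaging up to a logarithmic time from quantum ergodicity (Zelditch, 1994). Our lower bounds use the classical approximation of Gibbs measures by weighted periodic orbits (see Parry and Pollicott, 1990).

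Two caveats apply:

1. The results concern the return that a model reports. They are not lower bounds for every possible estimator.
2. Lemma 1 and Eq. (2) hold for general Lipschitz dynamics. The tight results assume uniform hyperbolicity, the standard idealization of chaos.

## 2 Setup and Notation

**Deterministic MDPs.** The state space is the torus $\mathcal S=\mathbb R^D/\mathbb Z^D$ with its Euclidean distance. The environment $M^\star$ has dynamics $s'=f^\star(s,a)$, a known Lipschitz reward $R(s)$, discount factor $\gamma$, and initial distribution $d_0$. A model $M$ replaces $f^\star$ by a Borel map $f$. We write $\mu(\varphi)$ or $\langle\mu,\varphi\rangle$ for an integral, and use one symbol for a measure and its density.

The *occupancy* of a random sequence $(s_t)$ is $(1-\gamma)\sum_t\gamma^t\,\mathrm{law}(s_t)$. Returns are normalized per step: $J_M(\pi)=\langle d_M^\pi,R\rangle$.

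**Loss and coverage.** Outside Section 4 we evaluate a fixed deterministic policy $\pi$ and drop it from the notation. Let $g(s)=f^\star(s,\pi(s))$ and $f(s)=f(s,\pi(s))$, and let $L\ge2$ be a Lipschitz constant of $g$. Let $\omega$ be the part of the data distribution whose actions agree with $\pi$, a measure on $\mathcal S$ of mass at most 1.

The loss is $\|f-g\|_\omega$, where $\|\cdot\|_\omega$ is the $L_2(\omega)$ norm. An occupancy $d$ is *$C$-covered* if $d\le C\omega$. The occupancy $d_M$ is the unique finite measure that solves
$$d=(1-\gamma)d_0+\gamma f_\#d,\tag{1}$$
where $f_\#$ denotes push-forward.

**Chaotic dynamics.** We call the problem *chaotic* if $d_0$ and $\omega$ have positive Lipschitz densities and $g$ is one of the following:

- a $C^2$ uniformly expanding map, such as $s\mapsto2s$. We then set $\iota=1$ and $W_k=\{0,\dots,k\}$.
- a $C^2$ volume-preserving Anosov diffeomorphism, such as the cat map. We then set $\iota=2$ and $W_k=\{-k,\dots,k\}$.

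We use four classical facts. See Bowen (1975) for Anosov maps, Przytycki and Urbański (2010) for expanding maps, and Young (1990) for (F2). Below, $c<\infty$ and $\theta<1$ are constants, and $\|\cdot\|_{\rm Lip}$ is the sup norm plus the Lipschitz constant.

**(F1)** There is an invariant probability $\mu$ with a positive Lipschitz density, and
$$|\mu(\varphi\cdot\tilde\varphi\circ g^k)-\mu(\varphi)\mu(\tilde\varphi)|\le c\theta^k\|\varphi\|_{\rm Lip}\|\tilde\varphi\|_{\rm Lip}.$$
Under $\mu$, the sum $n^{-1/2}\sum_{j<n}(R\circ g^j-\mu(R))$ converges in law to $N(0,\sigma^2)$.

**(F2)** For continuous $\varphi$ and $\eta>0$, the $\mu$-probability that $|\frac1n\sum_{j<n}\varphi\circ g^j-\mu(\varphi)|>\eta$ is exponentially small in $n$. The same holds for powers of $g$, including negative powers in the Anosov case.

**(F3)** There is $r_0>0$ such that, if $\|g^jx-g^jy\|\le r_0$ for all $j\in W_k$, then $\|x-y\|\le c\theta^k$.

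**(F4)** There is a finite Markov partition with pieces of diameter below $r_0$. Under $\mu$, the labels of the pieces visited by an orbit form a stationary Gibbs process. Writing $\mu[v]$ for the probability of a word $v$:

- $\mu[v]>0$ exactly when every pair of consecutive letters of $v$ has positive probability.
- The conditional probability of a letter given the preceding word changes by a factor $1+O(\theta^\ell)$ if only the last $\ell$ letters of that word are kept.
- For words $v,u$ separated by at least $\ell$ free positions, the joint probability is $(1+O(\theta^\ell))\mu[v]\mu[u]$.

We subtract a constant from $R$ so that $\mu(R)=0$. Then (F1) gives $J_{M^\star}=O(1-\gamma)$. Let $\lambda_+$ and $\lambda_->0$ be the largest and smallest absolute values of the Lyapunov exponents of $\mu$. The *true coverage* is $C^\star=\max_s\mu(s)/\omega(s)$, which equals the usual coefficient $\|d_{M^\star}/\omega\|_\infty$ when $d_0=\mu$.

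## 3 Does Coverage Stop the Compounding?

Without coverage, nothing can be said about long horizons. Take $g(s)=2s$ and $R(s)=\cos2\pi s$, with $d_0$ and $\omega$ uniform. A model that truncates its prediction to $k$ binary digits has error at most $2^{-k}$. Yet all its roll-outs reach $0$, so $J_M\to1$ as $\gamma\to1$, while $J_{M^\star}=0$.

To see why coverage helps, we replace the value function in the simulation lemma by the value of a short roll-out of random length.

**Lemma 1.** *For a probability vector $p=(p_0,\dots,p_k)$, define*
$$R_p=\sum_{j\le k}p_j\gamma^jR\circ g^j,\qquad V_p=\sum_{j<k}(p_{j+1}+\dots+p_k)\gamma^jR\circ g^j.$$
*Then*
$$J_M-J_{M^\star}=\langle d_M-d_{M^\star},R_p\rangle+\gamma\langle d_M,\,V_p\circ f-V_p\circ g\rangle.$$
*If $d_M$ is $C$-covered and the loss is at most $\epsilon$, the last term has absolute value at most $\sqrt C\,\|R\|_{\rm Lip}\,kL^k\epsilon$.*

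*Proof.* By (1), $J_M=\langle d_M,R+\gamma V_p\circ f-V_p\rangle+(1-\gamma)d_0(V_p)$. The same holds for $M^\star$ with $g$ in place of $f$. Subtract the two, using $R+\gamma V_p\circ g-V_p=R_p$. The bound follows from Cauchy–Schwarz, since $V_p$ is $\|R\|_{\rm Lip}kL^k$-Lipschitz. ∎

Take $p$ uniform on $\{0,\dots,k-1\}$, and let $c_0$ be any constant. Summation by parts writes $\sum_{j<k}\gamma^j(R\circ g^j-c_0)$ as a convex combination of undiscounted partial sums. So if both occupancies are $C$-covered,
$$|J_M-J_{M^\star}|\le\sqrt C\Big(\frac2k\max_{i\le k}\Big\|\sum_{j<i}(R\circ g^j-c_0)\Big\|_\omega+\|R\|_{\rm Lip}\,kL^k\epsilon\Big).\tag{2}$$

The right side does not involve $\gamma$. It can be made to vanish as $\epsilon\to0$ whenever the true time-averaged reward converges $\omega$-a.e. to a constant. In a chaotic problem, $d_{M^\star}\le O(1)\omega$ holds automatically, and the maximum is $O(\sqrt k)$ by (F1). Choosing $k=\lfloor\log(1/\epsilon)/(2\log L)\rfloor$ gives an error of $O(\sqrt{C/\log(1/\epsilon)})$ **at every horizon**.

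**Why the rate is slow.** In the example above, $g$ discards the leading digit of $s$. Consider the model that moves this digit to position $k$ instead:
$$0.w_1w_2\dots w_kw_{k+1}\dots\ \mapsto\ 0.w_2\dots w_kw_1w_{k+1}\dots$$
It has error at most $2^{1-k}$ and preserves the uniform distribution. However, every roll-out is now a loop of length $k$, and the average reward of a random loop fluctuates on the scale $1/\sqrt k$. The best $1/C$ fraction of the loops is an invariant set, and the uniform distribution on it is $C$-covered.

The next theorem shows that this is the worst that can happen. Let $Z$ be a standard Gaussian. For $K>1$, define $z_K$ by $\Pr(Z\ge z_K)=1/K$, and set
$$\psi(K)=\mathbb E[Z\mid Z\ge z_K]=z_K+K\,\mathbb E(Z-z_K)_+ .$$

**Standing assumptions.** Through the end of Section 4, the problem is chaotic, $\sigma>0$, and $C>C^\star$ is fixed. We let $\epsilon\to0$, write $m=\log(1/\epsilon)$, and allow any $\gamma=\gamma(\epsilon)$ with $1/(1-\gamma)\ge m^2$. All $O(\cdot)$ and $o(\cdot)$ terms are uniform over times, states and models. Define
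$$\Delta_\pm=\sigma\,\psi(C/C^\star)\sqrt{\frac{\lambda_\pm}{\iota\,m}}.$$

**Theorem 2.** *We have*
$$(1-o(1))\Delta_-\ \le\ \sup\big\{|J_M-J_{M^\star}|:\ \|f-g\|_\omega\le\epsilon,\ d_M\le C\omega\big\}\ \le\ (1+o(1))\Delta_+ .$$
*The lower bound holds even among models with $\sup_s\|f(s)-g(s)\|\le\epsilon$.*

The two sides have the same order in every dimension. They coincide when $\lambda_+=\lambda_-$, which includes all expanding circle maps and all area-preserving Anosov maps of the 2-torus. In the example, with $C=2$ and $\epsilon=2^{-k}$, the leading term is $1/\sqrt{\pi k}$. This is about $0.1$ for a model accurate to 32 bits.

### 3.1 How long a roll-out stays correct

Both bounds use the following routine estimates.

**Lemma 3.** *Fix a small $\eta>0$. There are sets $\Omega_k$, with $1-\mu(\Omega_k)$ exponentially small in $k$, such that the following hold for large $k$ and $x\in\Omega_k$.*

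*(a) If $(y_j)_{j\in W_k}$ satisfies $y_0=x$ and $\|y_{j+1}-g(y_j)\|\le e^{-(\lambda_++2\eta)k}$, then $\|y_j-g^jx\|\le e^{-\eta k}$ for all $j\in W_k$.*

*(b) If $\|g^jy-g^jx\|\le r_0$ for all $j\in W_k$, then $\|y-x\|\le e^{-(\lambda_--\eta)k}$.*

*Proof.* (a) Choose $q$ large and then $r$ small, so that the continuous function $\varphi(x)=\max_{\|y-x\|\le r}\log^+\|Dg^q(y)\|$ has $\mu(\varphi)<q(\lambda_++\eta/2)$. As long as the errors $\delta_i=\|y_{qi}-g^{qi}x\|$ stay below $r$,
$$\delta_{i+1}\le e^{\varphi(g^{qi}x)}\delta_i+O(e^{-(\lambda_++2\eta)k}).$$
By (F2), outside an exponentially small set of $x$, the product of these growth factors over the window is at most $e^{(\lambda_++\eta/2)k}$. Each factor is at least 1, so induction gives $\delta_i=O(ke^{-3\eta k/2})$. Intermediate times cost a constant factor. For negative times, apply the same argument to $g^{-1}$.

(b) Let $\beta(x)$ be the smallest singular value of $Dg^q(x)$ on the unstable space, which is the whole tangent space for expanding maps. Choose $q$ so large that $\mu(\log(\beta/2))>q(\lambda_--\eta/2)$, that $\beta\ge4$, and that $Dg^q$ contracts the stable space.

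Put $v_i=g^{qi}y-g^{qi}x$, and split it at $g^{qi}x$ into unstable and stable parts $v_i^u+v_i^s$. By (F3), $\|v_i\|$ is below any fixed $r>0$ except within $O(1)$ steps of the end of the window. For small $r$, linearization shows that $\|v_i^u\|\ge\|v_i^s\|$ implies
$$\|v_{i+1}^u\|\ge\tfrac12\beta(g^{qi}x)\|v_i^u\|\ge\|v_{i+1}^s\|.$$
If $\|v_0^u\|\ge\|v_0^s\|$, we iterate this and apply (F2) to get $\|v_0\|=O(e^{-(\lambda_--\eta/2)k})$. Otherwise we use $g^{-1}$. ∎

### 3.2 Upper bound

We state the bound for arbitrary random sequences, so that it also applies to planning.

**Lemma 4.** *Suppose $(s_t)$ has a $C$-covered occupancy $d$, and $(1-\gamma)\sum_t\gamma^t\,\mathbb E\|s_{t+1}-g(s_t)\|^2=O(\epsilon^2)$. Then $|\langle d,R\rangle|\le(1+o(1))\Delta_+$.*

*Proof.* Fix $\eta>0$ and an integer $I$. Let
$$k=\lfloor m/(\lambda_++3\eta)\rfloor,\qquad n=|W_k|,\qquad X=n^{-1/2}\sum_{j\in W_k}R\circ g^j.$$
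Let $\tau$ be independent of $(s_t)$, with $\Pr(\tau=t)=(1-\gamma)\gamma^t$. Set $y_j=s_{\tau+k+j}$ for $-k\le j\le k+I$.

*Step 1: passing to true orbits.* The law of $\tau+i$ is at most $\gamma^{-i}$ times that of $\tau$, and $\gamma^{-i}=1+O(1/m)$ for $i=O(m)$. Hence:

- each $y_j$ has law at most $(1+o(1))C\omega\le O(1)\mu$;
- $\mathbb ER(y_j)=\langle d,R\rangle+O(1/m)$;
- $\mathbb E\|y_{j+1}-g(y_j)\|^2=O(\epsilon^2)$.

The tolerance in Lemma 3(a) is at least $\epsilon e^{\eta k}$. By Markov's inequality and a union bound, outside an event of exponentially small probability, that lemma applies to the windows based at each of $y_0,\dots,y_{I-1}$. Outside this event, for $i<I$,
$$X(y_i)=n^{-1/2}\sum_{j\in W_k}R(y_{i+j})+o(1)=X(y_0)+o(1),\qquad y_i=g^iy_0+o(1).\tag{3}$$
The exceptional event is negligible in expectations, because $|X|=O(\sqrt n)$. In particular,
$$\sqrt n\,\langle d,R\rangle=\mathbb EX(y_0)+o(1).\tag{4}$$

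*Step 2: using coverage where it is tightest.* Let $K=C/C^\star$ and $F=(X-\sigma z_K)_+$. By (F1), $\|F\|_\mu=O(1)$ and $\mu(F)\to\sigma\,\mathbb E(Z-z_K)_+$.

Fix $K'>K$. The open set $\{s:C\omega(s)<K'\mu(s)\}$ contains the maximizer of $\mu/\omega$. Choose a Lipschitz $h\ge0$ supported in this set with $\mu(h)=1$. For each $i<I$,
$$\mathbb E[h(y_i)F(y_i)]\le K'\mu(hF)+o(1).$$
Put $h_I=\frac1I\sum_{i<I}h\circ g^i$ and average over $i$. On the left we use (3). On the right we use the invariance of $\mu$ and $|F\circ g^i-F|=O(I/\sqrt n)$. The result is
$$\mathbb E[h_I(y_0)F(y_0)]\le K'\mu(h_IF)+o(1).$$
By (F1), $\|h_I-1\|_\mu=O(I^{-1/2})$. By Cauchy–Schwarz, replacing $h_I$ by 1 therefore changes each side by $O(I^{-1/2})$. Letting $\epsilon\to0$, then $I\to\infty$, then $K'\downarrow K$, we obtain
$$\limsup\mathbb EF(y_0)\le K\sigma\,\mathbb E(Z-z_K)_+.$$

Since $X\le\sigma z_K+F$, Eq. (4) gives $\limsup\sqrt n\,\langle d,R\rangle\le\sigma\psi(K)$. Finally, $n\sim\iota m/(\lambda_++3\eta)$ with $\eta$ arbitrary, and the same argument applies to $-R$. ∎

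### 3.3 Lower bound

We first build a random roll-out that settles into a high-reward loop, and then make it deterministic.

**Lemma 5.** *Fix $K>1$ and a small $\eta>0$. There are a random sequence $(x_t)$ and a time $T=O(m)$ such that:*

1. *$x_0\sim d_0$, and $\|x_{t+1}-g(x_t)\|=o(\epsilon)$ almost surely, with a deterministic bound.*
2. *The law of $x_t$ is at most $K_t\mu$, where $K_t=O(1)$ for $t\le T$ and $K_t=K+o(1)$ for $t>T$.*
3. *The return $G=(1-\gamma)\sum_t\gamma^tR(x_t)$ is almost surely at least $-O(m^{-1/2})$, and*
$$\mathbb EG\ge(1-o(1))\,\sigma\psi(K)\sqrt{(\lambda_--2\eta)/(\iota m)}.$$

*Proof.* Let $k=\lceil m/(\lambda_--2\eta)\rceil$, $N=|W_k|$, $\ell=\lceil k^{1/3}\rceil$ and $n=N+\ell$. A *$k$-cell* is the set of points whose labels at the times in $W_k$ spell a given word of length $N$. Every $k$-cell has diameter at most $c\theta^k$ by (F3). Call a $k$-cell *small* if it meets $\Omega_k$. By Lemma 3(b), a small cell has diameter at most $2\epsilon e^{-\eta k}$.

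*Step 1: a random loop.* Consider cyclic words $w=(w_i)_{i\in\mathbb Z_n}$ in which every consecutive pair has positive probability. Give them the rotation-invariant weights
$$\Lambda(w)=\prod_{i\in\mathbb Z_n}\mu[w_i\mid w_{i-\ell}\dots w_{i-1}].$$
Let $u=w_0\dots w_{\ell-1}$. The chain rule and (F4) give
$$\Lambda(w)=(1+O(n\theta^\ell))\,\mu[w_0\dots w_{n-1}u]/\mu[u].$$
Fix the first $N$ letters $v$ of $w$ and sum over the remaining $\ell$. By the last part of (F4), the sum is $(1+o(1))\mu[v]$, uniformly in $v$.

Normalize $\Lambda$ to a probability, and let $Y_t(w)$ be the cell named by $w_t\dots w_{t+N-1}$. By rotation invariance, for every $t$ and every $k$-cell $Y$,
$$\Lambda(Y_t=Y)=(1+o(1))\,\mu(Y).\tag{5}$$

*Step 2: its reward is Gaussian.* Let $\bar R(w)=\frac1n\sum_{t\in\mathbb Z_n}\mu(R\mid Y_t(w))$. Draw $w\sim\Lambda$ and $x\sim\mu(\cdot\mid Y_0(w))$. By (5), $x$ has law $(1+o(1))\mu$.

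Whenever $j+W_\ell\subset W_k$, the point $g^jx$ and the cell $Y_j(w)$ lie in a common $\ell$-cell. These $j$ account for all but $O(\ell)$ elements of both $W_k$ and $\mathbb Z_n$. Therefore
$$n\bar R(w)=\sum_{j\in W_k}R(g^jx)+O(\ell+n\theta^\ell).$$
The error is $o(\sqrt n)$, so $\sqrt n\,\bar R$ converges in law to $N(0,\sigma^2)$.

*Step 3: keeping the best loops.* From now on, draw $w$ from $\Lambda$ conditioned on the event that all its cells are small and $\sqrt n\,\bar R(w)\ge\sigma z_K$. This event is rotation invariant. By (5) and a union bound, the first requirement fails with probability $o(1)$, so the event has probability $1/K+o(1)$. Thus
$$\Pr(Y_t=Y)\le(K+o(1))\mu(Y),\qquad\liminf\mathbb E\sqrt n\,\bar R\ge\sigma\psi(K),\tag{6}$$
where the second claim is Fatou's lemma.

*Step 4: entering the loop.* Choose $k'=O(m)$ so that all $k'$-cells have diameter at most $\epsilon^2$, and let $T=k'+k+\ell+2$. Draw $x_0\sim d_0$ independently of $w$, and let $Y'$ be the $k'$-cell of $g(x_0)$. Then take
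$$x_1\sim\mu\big(\cdot\mid Y'\cap g^{-(T-1)}Y_0(w)\big),\qquad x_t=g^{t-1}x_1\quad(1\le t\le T),$$
and $x_{T+t}\sim\mu(\cdot\mid Y_t(w))$ for $t\ge1$.

The two conditions on $x_1$ are separated by at least $\ell$ positions, and $g(x_0)$ has law at most $O(1)\mu$. So (F4) and (6) show that $x_1$ has law at most $O(1)\mu$. Invariance extends this to $x_2,\dots,x_T$, and (6) handles later times. This proves claim 2.

For claim 1, the first transition has error at most $\epsilon^2$. The following ones are exact until $x_T\in Y_0(w)$. After that, $Y_t(w)$ and $Y_{t+1}(w)$ are small, and $g$ maps some point of the first into the second because $\mu[w_t\dots w_{t+N}]>0$. The error is thus at most $2(L+1)\epsilon e^{-\eta k}$.

After time $T$, the rewards are within $o(\epsilon)$ of an $n$-periodic sequence with mean $\bar R(w)$. Hence
$$G=\bar R(w)+O((T+n)(1-\gamma))+o(\epsilon)=\bar R(w)+O(1/m),$$
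and claim 3 follows from Step 3. ∎

*Proof of Theorem 2.* A covered model has $\langle d_M,\|f-g\|^2\rangle\le C\epsilon^2$. The upper bound therefore follows from Lemma 4 and $J_{M^\star}=O(m^{-2})$.

For the lower bound, apply Lemma 5 with $1<K<C/C^\star$. Since $T(1-\gamma)\to0$, the occupancy $d$ of $(x_t)$ satisfies $d\le(K+o(1))\mu\le C\omega$ for small $\epsilon$. Let $\Gamma$ be the occupancy of the pairs $(x_t,x_{t+1})$. Its marginals $d$ and $d'$ satisfy $d=(1-\gamma)d_0+\gamma d'$.

Partition $\mathcal S$ into cubes $Q$ of diameter at most $\epsilon^2$. Since $d$ has no atoms, on each $Q$ there is a Borel map $f$ that pushes $d|_Q$ forward to $\Gamma(Q\times\cdot)$. The latter measure is concentrated within $o(\epsilon)$ of $g(s)$ for every $s\in Q$. So $\|f-g\|\le\epsilon$ outside a $d$-null set, on which we put $f=g$.

Now $f_\#d=d'$, so $d$ solves (1) and $d_M=d$. Thus $J_M=\mathbb EG$. Letting $K\uparrow C/C^\star$ and $\eta\downarrow0$ completes the proof. ∎

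## 4 Planning in a Smooth Model

The model just constructed is irregular, and one may hope that training would never produce it. In planning this hope is not enough, because the planner can supply the irregularity itself.

Consider an environment in which actions do nothing: $\mathcal A=[-1,1]^D$ and $f^\star(s,a)=g(s)$. The data distribution is $\omega\otimes U$, where $U$ is uniform on $\mathcal A$. The model attributes a tiny effect to the action:
$$f(s,a)=g(s)+\epsilon\,e(s,a),\qquad e(s,a)=e_0(s)+B(s)a.$$
Here $e_0$ and $B$ are fixed continuous functions, and each $B(s)$ is invertible. An example is $f(s,a)=2s+\epsilon a$, which is close to the truth together with all its derivatives. The planner may use only policies whose state-action occupancy in $M$ is covered.

**Theorem 6.** *For every such $e_0$ and $B$, with the supremum over stationary stochastic policies,*
$$(1-o(1))\Delta_-\ \le\ \sup\big\{J_M(\pi)-J_{M^\star}(\pi):\ d_M^\pi\le C\,\omega\otimes U\big\}\ \le\ (1+o(1))\Delta_+.$$

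When $\lambda_+=\lambda_-$, **every model of this form attains the worst case** of Theorem 2, constant included. The error can also cause real regret. If the agent could opt out for a sure per-step reward of $\mu(R)+0.99\Delta_-$, doing so would be optimal, and for small $\epsilon$ the planner would decline.

*Proof.* The upper bound is Lemma 4. For the lower bound, fix $K>1$ and $\eta>0$ with $K(1-\eta)^{-D}<C/C^\star$, and take $(x_t)$ from Lemma 5. We construct a roll-out of $M$ that stays near $(x_t)$ while its actions look uniform.

*Step 1: shadowing.* Let $\mathbf b=(b_j)_{j\in\mathbb Z}$ be i.i.d. uniform on $(1-\eta)\mathcal A$ and independent of $(x_t)$. Write $\mathbf b^t$ for the shifted sequence $(b_{t+j})_j$. For a point $x$, split $e(g^jx,b_j)$ into its stable and unstable parts $e_j^s+e_j^u$ at $g^{j+1}x$. Define the usual linearized shadowing correction
$$\zeta(x,\mathbf b)=\sum_{j<0}Dg^{-j-1}(g^{j+1}x)\,e_j^s-\sum_{j\ge0}[Dg^{j+1}(x)]^{-1}e_j^u,$$
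omitting the first sum for expanding maps. The series converge uniformly, so $\zeta$ is bounded, and it is continuous in $x$ uniformly over $\mathbf b$. Shifting the index gives
$$\zeta(gx,\mathbf b^1)=Dg(x)\zeta(x,\mathbf b)+e(x,b_0).$$
Together with claim 1 of Lemma 5, this shows that $y_t=x_t+\epsilon\zeta(x_t,\mathbf b^t)$ satisfies $y_{t+1}=f(y_t,b_t)+o(\epsilon)$.

Let $s_t=y_t+\xi_t$, where the $\xi_t$ are independent and uniform on the cube $Q=r\epsilon\mathcal A$. Solving $s_{t+1}=f(s_t,a_t)$ gives $a_t=b_t+O(r)+o(1)$. Fix $r>0$ small enough that $a_t\in\mathcal A$ always.

*Step 2: coverage.* The density of $(s_t,s_{t+1})$ at $(s,s')$ is
$$|Q|^{-2}\Pr(y_t\in s+Q,\ y_{t+1}\in s'+Q).$$
On this event $\|x_t-s\|=O(\epsilon)$, so $\hat y=x_t+\epsilon\zeta(s,\mathbf b^t)$ equals $y_t+o(\epsilon)$. Hence, for a cube $Q^+=(1+o(1))Q$, the event implies
$$\hat y\in s+Q^+,\qquad g(\hat y)+\epsilon e(s,b_t)\in s'+Q^+.$$
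Given $\mathbf b$, the point $\hat y$ is a fixed translate of $x_t$, so its density on $s+Q^+$ is at most $(1+o(1))K_t\mu(s)$. The probability is therefore at most
$$(1+o(1))K_t\mu(s)\int_{s+Q^+}\Pr\big(g(y)+\epsilon e(s,b_t)\in s'+Q^+\big)\,dy\ \le\ \frac{(1+o(1))K_t\mu(s)\,|Q|^2}{\epsilon^D|\det B(s)|\,(2-2\eta)^D}.$$
Changing variables from $s'$ to $a$ multiplies the density by $\epsilon^D|\det B(s)|$. Thus
$$\mathrm{law}(s_t,a_t)\le(1+o(1))\,K_t(1-\eta)^{-D}\,\mu\otimes U.\tag{7}$$

*Step 3: the initial state.* At $t=0$, the event $\{y_0\in s+Q\}$ lies between two events of the form $\{\hat y\in s+(1\pm o(1))Q\}$. So $s_0$ has density $(1+o(1))d_0$. Reweight the whole path by a factor $1+o(1)$, depending only on $s_0$, to make $s_0\sim d_0$ exactly.

This preserves (7). It also preserves the lower bound on $\mathbb EG$ in Lemma 5, since $G$ becomes nonnegative after adding a constant of size $O(m^{-1/2})$. The return along $(s_t)$ is $G+O(\epsilon)$.

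*Step 4: the policy.* Let $d$ be the occupancy of $(s_t,a_t)$. By (7) and $T(1-\gamma)\to0$, we have $d\le C\,\omega\otimes U$ for small $\epsilon$. The state marginal of $d$ equals $(1-\gamma)d_0+\gamma f_\#d$. This is the flow equation of the stationary policy $\pi(a\mid s)=d(a\mid s)$, so $d_M^\pi=d$. Letting $\eta\downarrow0$ and $K\uparrow C/C^\star$ completes the proof. ∎

## 5 Discussion

Illegal states are only part of the compounding problem. A model can keep all its roll-outs within the data and still favor the high-reward ones, because the $L_2$ loss barely constrains correlations over more than $O(\log(1/\epsilon))$ steps.

Adding a short multi-step loss does not remove this effect. From any state, the model in Theorem 2 predicts the next $k=\lfloor m/(2\log L)\rfloor$ rewards to within $O(\sqrt\epsilon)$. So coverage, combined with a $k$-step reward prediction loss that is exponentially small in $k$, still permits an error of order $1/\sqrt k$.

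Lemma 1 suggests a property of the learned model that does help: *smoothness of the coverage ratio*.

**Proposition 7.** *In a chaotic problem there is $\alpha>0$ such that, for every $\gamma$, a model with loss at most $\epsilon$ and $\|d_M/\omega\|_{\rm Lip}\le C$ has $|J_M-J_{M^\star}|=O(C\epsilon^\alpha)$.*

*Proof.* Use Lemma 1 with $p_k=1$. Since $\omega/\mu$ and $d_0/\mu$ are Lipschitz, (F1) gives $\langle d_M,R\circ g^k\rangle=O(C\theta^k)$ and $\langle d_{M^\star},R\circ g^k\rangle=O(\theta^k)$. Take $k=\lfloor\log(1/\epsilon)/(2\log L)\rfloor$. ∎

Two questions remain open. When $\lambda_-<\lambda_+$, we do not know the exact constant, which presumably depends on how the reward variance is shared among directions with different exponents. Beyond uniform hyperbolicity, Eq. (2) still holds, but we do not know when it is tight.

## References

K. Asadi, D. Misra, and M. Littman. Lipschitz continuity in model-based reinforcement learning. *ICML*, 2018.

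R. Bowen. *Equilibrium States and the Ergodic Theory of Anosov Diffeomorphisms.* Lecture Notes in Mathematics 470, Springer, 1975.

N. Jiang. A note on loss functions and error compounding in model-based reinforcement learning. arXiv:2404.09946, 2024.

E. Ott, C. Grebogi, and J. A. Yorke. Controlling chaos. *Physical Review Letters*, 64:1196–1199, 1990.

J. Park, N. T. Yang, and N. Chandramoorthy. When are dynamical systems learned from time series data statistically accurate? arXiv:2411.06311, 2024.

W. Parry and M. Pollicott. *Zeta Functions and the Periodic Orbit Structure of Hyperbolic Dynamics.* Astérisque 187–188, 1990.

F. Przytycki and M. Urbański. *Conformal Fractals: Ergodic Theory Methods.* Cambridge University Press, 2010.

E. Talvitie. Self-correcting models for model-based reinforcement learning. *AAAI*, 2017.

T. Wang, S. Herbert, and S. Gao. Fractal landscapes in policy optimization. *NeurIPS*, 2023.

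L.-S. Young. Some large deviation results for dynamical systems. *Transactions of the AMS*, 318:525–543, 1990.

S. Zelditch. On the rate of quantum ergodicity I: Upper bounds. *Communications in Mathematical Physics*, 160:81–92, 1994.
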